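\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\last}{\mathit{last}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\pay}{\mathit{pay}}
\newcommand{\ask}{\mathit{ask}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\dTA}{\textit{dTA}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\tr}[1]{\xrightarrow{\,#1\,}}

\begin{document}

\title{Implementing Non-Interferent Systems\\ with Single-Valued Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benattar, Cassez, Lime and Roux enforce \emph{Strong Non-deterministic
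Non-Interference} (SNNI) with controllers that enable a \emph{set} of
actions. Choosing one action from that set may destroy the property.
In this paper, we ask whether SNNI can be enforced by a
\emph{single-valued} controller, which sees the whole run and has to
commit to one action whenever it cannot wait. For automata without
$\varepsilon$-edges we prove that: (1) on finite automata the problem
is decidable and ACKERMANN-complete, and finite memory suffices but has
no primitive recursive bound; (2) still on finite automata, it is
undecidable whether some finite secret key makes such a controller
possible; (3) in dense time both problems are undecidable for
deterministic automata with one clock. These lower bounds hold for
systems that are already SNNI.
\end{abstract}

\begin{IEEEkeywords}
Non-Interference, Refinement, Controller Synthesis, Timed Automaton,
Well-Quasi-Ordering
\end{IEEEkeywords}

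\section{Introduction}

A model of a system that handles confidential data usually leaves many
choices open, and the program that is finally deployed has to make
them. This does no harm to a safety property. It may well break a
confidentiality property, because the behaviors that are discarded can
be the ones that were hiding the secret. The phenomenon is known as the
\emph{refinement paradox}~\cite{jacob,mantel}.

Let the actions of a system $A$ be divided into high-level actions
$\Sigma_h$, which are secret, and low-level actions $\Sigma_l$, which
are public. The system satisfies \emph{strong non-deterministic
non-interference} (SNNI)~\cite{fg} if whatever the public sees could
have happened without any high-level action. Benattar, Cassez, Lime and
Roux~\cite{bclr} study the \emph{control problem} (SNNI-CP), in which
$A$ has to be made SNNI by disabling controllable actions. They show it
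to be PSPACE-complete for finite automata, and EXPTIME-complete for the
class \dTA{} of timed automata whose low-level part is deterministic.

Their controllers depart from the classical ones~\cite{mps} in two
ways, both pointed out in~\cite[Section~V-A]{bclr}: they return sets of
actions, and they may disable everything. Sets are used because a
sub-controller of a secure controller need not be secure. The result of
the synthesis is therefore another model with open choices. This
suggests a question which is not raised in~\cite{bclr}, and which we
call the \emph{implementation problem}: ``Can all the choices be made,
one action at a time, without losing SNNI?''

The answer depends on a resource that set-valued controllers never
need. If two public outcomes must both remain possible, then two
\emph{different} runs without high-level actions are needed to produce
them, and these runs are distinguishable from then on. Indistinguishable
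runs are thus created by the non-determinism of $A$ and spent by the
controller, which has to keep count of them.

\smallskip
\noindent\textbf{\textit{Related Work.}}
Mantel~\cite{mantel} gives refinement operators that preserve
information flow properties, but does not decide whether a secure
single-valued refinement exists. Supervisors for opacity~\cite{ddm} are
set-valued, and Xie, Yin and Li~\cite{xyl} show that letting them choose
their decisions at random adds power.

Single-valued strategies are the rule in reactive synthesis. For the
general logics in which requirements like ours are written, synthesis is
undecidable. This is the case for $\forall^*\exists^*$
HyperLTL~\cite{hyper}, and for linear time with knowledge, as shown by
van der Meyden and Wilke~\cite{mw} with one omniscient and one blind
agent. The latter work is the closest to ours in technique: the idea
that indistinguishable runs behave like lossy counters is due to it.
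Decidability is recovered for broadcast environments~\cite{mw}, and for
hierarchical systems when the observer does not know the
strategy~\cite{mm}. Neither case covers SNNI, where secrets are not
broadcast and the observer does know the controller. To our knowledge,
the decidability of the implementation problem was not known even for
finite automata.

Our algorithm combines the subset construction of Reif~\cite{reif} with
the finite reachability tree of well-structured systems~\cite{fs}. In
dense time, undecidability is known for control under partial
observation~\cite{bdmp} and for games with non-deterministic one-clock
objectives~\cite{llpp}. Our controllers have full observation and our
timed automata are deterministic, but we borrow the usual way of
detecting encoding errors with one clock and silent resets~\cite{lw}.

\smallskip
\noindent\textbf{\textit{Our Contribution.}}
The main results are the following. (1)~For finite automata, the SNNI
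implementation problem is decidable and ACKERMANN-complete, and the
memory of a controller can be kept finite but not primitive recursive.
(2)~The problem is EXPTIME-complete if the number of low-level runs per
word is bounded, whereas linear growth of this number already gives
ACKERMANN-hardness. (3)~If the controller may use a secret key drawn
once from a finite set, it is undecidable whether some key size
suffices, although the question is decidable for each given size.
(4)~For timed automata both problems are undecidable in \dTA{}, with one
clock. (5)~For the cosimulation variant CSNNI on finite automata, no
counting is needed and the problem is EXPTIME-complete.

The hard instances in (1), (3) and (4) are themselves SNNI. For them the
control problem is solved by enabling everything, so all the difficulty
lies in making the choices.

\smallskip
\noindent\textbf{\textit{Organization of the paper.}}
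Section~\ref{sec-prelim} fixes notation and states the known results
that we use. Section~\ref{sec-def} defines the implementation problems.
Section~\ref{sec-snni} treats SNNI and contains the main theorem.
Section~\ref{sec-var} deals with keys and with CSNNI, and
Section~\ref{sec-concl} concludes.

\section{Preliminaries}
\label{sec-prelim}

We use timed automata (TA) $A=(Q,q_0,X,\Sigma,E,\mathit{Inv})$ with their
usual semantics~\cite{ad,bclr}. The alphabet has two independent
partitions, $\Sigma=\Sigma_l\uplus\Sigma_h=\Sigma_c\uplus\Sigma_u$, into
low and high actions and into controllable and uncontrollable actions.
As in the game automata of~\cite{bclr}, there are no
$\varepsilon$-edges. A \emph{step} labeled $(\delta,a)$ is a delay
$\delta\geq0$ followed by an $a$-edge. A \emph{run} $\rho$ is a finite
sequence of steps from the initial state, and $\last(\rho)$ is the state
that it reaches. In a \emph{finite automaton} $(Q,q_0,\Sigma,E)$ time
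does not elapse, and the steps are the edges in
$E\subseteq Q\times\Sigma\times Q$.

The \emph{observation} of a run is the sequence of its low actions, with
their dates in the timed case. A run is \emph{low} if it contains no high
action. The low runs are the runs of $A\backslash\Sigma_h$, the automaton
obtained by deleting the high edges. We write $A\in\dTA$ if
$A\backslash\Sigma_h$ is deterministic.

\begin{definition}[SNNI]
A prefix-closed set of runs is \emph{SNNI} if each of its runs has the
same observation as one of its low runs. An automaton is SNNI if the set
of all its runs is.
\end{definition}

Let $F_\omega$ be the Ackermann function. ACKERMANN is the class of
problems solvable in time $F_\omega(p(n))$ for some primitive recursive
$p$, and completeness is understood under primitive recursive
reductions~\cite{schmitz}. The class is closed under complement, and its
complete problems are not primitive recursive.

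Order $\N^d\times\{1,\dots,r\}$ by $(m,s)\preceq(m',s')$ iff $s=s'$ and
$m\leq m'$ componentwise. A sequence $y_0,y_1,\dots$ is \emph{bad} if
there are no $i<j$ with $y_i\preceq y_j$.

\begin{fact}[\cite{ffss,schmitz}]\label{fact-length}
For every increasing primitive recursive $g$ there is a primitive
recursive $p$ with the following property. A bad sequence over
$\N^d\times\{1,\dots,r\}$ whose $i$-th vector has entries smaller than
$g(i+t)$ has length at most $F_\omega(p(d+r+t))$.
\end{fact}

A \emph{reset machine} is a non-deterministic finite-state machine with
counters $c_1,\dots,c_d$ over $\N$. Each transition increments,
decrements or resets one counter, and a decrement is blocked at zero.
These machines are monotonic: a sequence of transitions that can be
executed from some counter values can be executed from larger ones.

\begin{fact}\label{fact-reset}
Consider runs of a given reset machine from its initial state.
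\begin{enumerate}
\item It is ACKERMANN-hard to decide whether there is an infinite run
from the values $(0,\dots,0)$~\cite{phs,schmitz}.
\item It is undecidable whether, for some $N$, there is an infinite run
from the values $(N,0,\dots,0)$~\cite{mayr}.
\end{enumerate}
\end{fact}

The second item is stated in~\cite{mayr} for lossy counter machines.
Replacing each successful zero test by a reset gives the form above. We
may assume that every state has an outgoing transition, by adding
decrements of a fresh counter that is never incremented.

\section{Formal Definitions of the Implementation Problems}
\label{sec-def}

An \emph{option} at a state $s$ is a pair $(\delta,a)$, with
$a\in\Sigma_c$, that labels a step from $s$. The symbol $\lambda$
(``wait'') is also an option if all delays are possible from $s$, or if
there is no such pair. The option $(\delta,a)$ \emph{allows} the steps
labeled $(\delta,a)$ and the uncontrollable steps of delay at most
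$\delta$. The option $\lambda$ allows all uncontrollable steps.

In a finite automaton, the options at $q$ are thus the controllable
actions enabled at $q$, or $\lambda$ if there is none. An option $o$
allows the action $a$ iff $a=o$ or $a\in\Sigma_u$.

\begin{definition}[Strategy]
A \emph{strategy}, or single-valued controller, is a function $f$ that
maps each run $\rho$ to an option at $\last(\rho)$. We write $f(A)$ for
the set of runs in which every step is allowed by the value of $f$ on
the preceding prefix.
\end{definition}

As in~\cite{bclr}, the controller sees the whole run and selects actions
rather than edges. The choice between edges with the same label belongs
to the environment. A strategy for a finite automaton has \emph{finite
memory} if its value depends only on the current location and on the
state of a finite deterministic automaton that reads the edges of the
run.

\begin{remark}
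To let the controller of a finite automaton stay idle at some locations,
add an edge from each of them to a dead location, labeled by a fresh
controllable high action. Our algorithms therefore cover every choice of
such locations. If idling is permitted everywhere, we are back to the
problem solved in~\cite[Theorem~4]{bclr}.
\end{remark}

A deterministic program may also be given a secret key at start-up. The
observer knows the program but not the key.

\begin{definition}[Key size]
A \emph{controller with $k$ keys} is a tuple $F=(f_1,\dots,f_k)$ of
strategies, with $k\geq1$, and $F(A)=\bigcup_i f_i(A)$. The \emph{key
size} $\kappa(A)$ is the least $k$ for which some $F(A)$ is SNNI, and
$\kappa(A)=\infty$ if there is none.
\end{definition}

The \emph{SNNI Implementation Problem} and the \emph{Keyed SNNI
Implementation Problem} are:
\begin{gather}
\textit{Is there a strategy $f$ such that $f(A)$ is SNNI, i.e., is
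$\kappa(A)=1$?}\tag{SNNI-IP}\\
\textit{Is $\kappa(A)$ finite?}\tag{SNNI-KIP}
\end{gather}

\section{The SNNI Implementation Problem}
\label{sec-snni}

\subsection{Preliminary Remarks}

SNNI depends only on the language of an automaton~\cite[Lemma~1]{bclr}.
The next example shows that the answer to the SNNI-IP is not even
invariant under bisimilarity.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,>=latex,auto]
\node (i) at (0,0.9) {};
\node (q0) at (0,0) {$q_0$};
\node (q1) at (-2,0.7) {$q_1$};
\node (t1) at (-2,-0.7) {$q_1'$};
\node (e1) at (-4,0) {$q_5$};
\node (q2) at (2,0) {$q_2$};
\node (q3) at (4,0.7) {$q_3$};
\node (q4) at (4,-0.7) {$q_4$};
\node (e2) at (6,0) {$q_6$};
\path[->] (i) edge (q0)
 (q0) edge node[swap] {$a$} (q1)
 (q1) edge node[swap] {$b,c$} (e1)
 (q0) edge[dashed] node {$a$} (t1)
 (t1) edge[dashed] node {$b,c$} (e1)
 (q0) edge node {$h$} (q2)
 (q2) edge node {$a$} (q3)
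 (q2) edge node[swap] {$a$} (q4)
 (q3) edge node {$b$} (e2)
 (q4) edge node[swap] {$c$} (e2);
\end{tikzpicture}
\caption{The automata $D$ (plain edges) and $D'$ (all edges)}
\label{fig-ex}
\end{figure}

\begin{example}
In Figure~\ref{fig-ex}, let $\Sigma_l=\Sigma_c=\{a,b,c\}$ and
$\Sigma_h=\{h\}$. The automata $D$ and $D'$ are bisimilar and SNNI.
Under every strategy, the runs through $h$ produce the observations $ab$
and $ac$. In $D$ only one low run has observation $a$, and a strategy
extends it by only one of $b$ and $c$. Hence $\kappa(D)=2$. In $D'$ a
strategy can choose $b$ at $q_1$ and $c$ at $q_1'$, so $\kappa(D')=1$.
\end{example}

\subsection{SNNI-CP versus SNNI-IP}

Determinism of $A\backslash\Sigma_h$ makes the timed SNNI-CP decidable.
It does not do the same for the SNNI-IP.

\begin{theorem}\label{thm-timed}
The SNNI-IP and the SNNI-KIP are undecidable for deterministic one-clock
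timed automata that are SNNI.
\end{theorem}

\begin{IEEEproof}
A \emph{queue machine} has finitely many states and one FIFO queue,
initially empty. Each transition $t\in\Delta$ writes or reads a message.
Such machines simulate Turing machines~\cite{bz}, so the existence of an
infinite run is undecidable. We may assume that every state has an
outgoing transition, and that the initial state $s_0$ has no incoming
transition and is left only by writes. We build $A$ such that
$\kappa(A)=1$ if the machine has an infinite run, and
$\kappa(A)=\infty$ otherwise.

The low actions are those of $\Delta\cup\{\ask,0,1\}$. The high actions
are $g,h_1,h_2$ and $g_t$ for $t\in\Delta$. Only $0$, $1$ and the $g_t$
are controllable. The clock is $x$, and guards and invariants are true
unless stated.
\begin{itemize}
\item \emph{Low part.} From the initial location $I$ and from each
location $L_t$, the action $t'\in\Delta$ leads to $L_{t'}$ and $\ask$
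leads to $B$. These edges reset $x$.
\item \emph{Answers.} The locations $B,B_0,B_1$ have invariant $x\leq0$.
Both $0$ and $1$ lead from $B$ to $I$. The only edge from $B_b$ is
labeled $b$ and leads to $I$.
\item \emph{Generator.} For each state $s$ there is a location $G_s$
with invariant $x\leq1$. The action $g$ leads from $I$ to $G_{s_0}$ if
$x=0$. For a transition $t$ from $s$ to $s'$, the action $g_t$ leads
from $G_s$ to a location $U_t$ and resets $x$. Its guard is $x=1$ if
$s=s_0$, and $x>0$ otherwise. The location $U_t$ has invariant $x\leq0$
and a $t$-edge to $G_{s'}$. The action $\ask$ leads from $G_s$ to $B_1$
if $x=0$.
\item \emph{First monitor.} If $t$ writes $\mu$, then $h_1$ leads from
$L_t$ to $M_\mu$ if $x=0$. Each $t'\in\Delta$ loops on $M_\mu$ if $x<1$.
It leads from $M_\mu$ to $\Err$ under the guard $x>1$ if $t'$ reads
$\mu$, and under the guard $x\geq1$ otherwise.
\item \emph{Second monitor.} The action $h_2$ leads from $I$ and from
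each $L_t$ to $M'$ and resets $x$. When $t$ is a write, this edge has
the guard $x>0$. Each $t'\in\Delta$ loops on $M'$ if $0<x<1$, and each
read leads from $M'$ to $\Err$ if $x=1$.
\item The edges into $\Err$ reset $x$, and $\ask$ leads from $\Err$ to
$B_0$ if $x=0$.
\end{itemize}
The automaton is deterministic. It is SNNI because the locations $I$,
$L_t$ and $B$ alone generate every observation. Each answer restores the
initial state, so runs divide into \emph{rounds}.

A \emph{schedule} is an infinite timed word over $\Delta$ that follows a
path from $s_0$, starts at date $1$, and has all its gaps in $(0,1]$. At
$G_s$ a strategy cannot wait, so in each round its choices in the
generator define one schedule. Every schedule can be obtained in this
way. Call a schedule \emph{correct} if none of its prefixes is the
observation of a run to $\Err$. By construction, this means that:
\begin{enumerate}
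\item if $\mu$ is written at date $\tau$, the first event of date at
least $\tau+1$, if there is one, reads $\mu$ at date $\tau+1$;
\item if there is a read at date $\tau$, there is a write at date
$\tau-1$.
\end{enumerate}
For the second condition, note that the monitor must fire $h_2$ at date
$\tau-1$. The guard of its loop forces it to do so after any event of
that date, and this is possible exactly when there is no write at that
date.

In a correct schedule, the $j$-th read comes one time unit after the
$j$-th write and carries the same message. The schedule is thus an
infinite run of the machine. Conversely, given an infinite run, put its
first write at date $1$ and each read one time unit after the matching
write. Put each further write halfway between the current date $\tau$
and the earliest date at which a read is due, or at $\tau+\frac12$ if
the queue is empty. The due dates always lie in $(\tau,\tau+1]$ and
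increase strictly along the queue, so we obtain a correct schedule.

Suppose that a correct schedule $\xi$ exists. In every round, let the
generator follow $\xi$. At $B$, answer $1$ iff the observation of the
current round is $w(0,\ask)$ for a prefix $w$ of $\xi$. This rule agrees
with the answer forced at $B_1$. Since $\xi$ is correct, it also agrees
with the answer forced at $B_0$. The low part therefore reproduces every
observation, and $\kappa(A)=1$.

Suppose now that no schedule is correct, and let $F=(f_1,\dots,f_k)$
enforce SNNI with $k$ minimal. The schedule of $f_1$ in the first round
has a prefix $w$ that leads to $\Err$. No strategy can stop the
monitors, so both $w(0,\ask)(0,0)$ and $w(0,\ask)(0,1)$ are observed.
Only one low run has observation $w(0,\ask)$. Hence some keys extend it
by $0$, and the others extend it by $1$ into a run $\sigma$ that ends in
the initial state. Every low run whose observation extends that of
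$\sigma$ is an extension of $\sigma$. So the strategies
$\rho\mapsto f_i(\sigma\rho)$, for the keys $i$ that answer $1$, enforce
SNNI. This contradicts the minimality of $k$.
\end{IEEEproof}

\subsection{A Safety Game for Finite Automata}

In the rest of this section $A$ is a finite automaton. We group the runs
by observation. The low runs are counted and represented by
\emph{tokens}. For the other runs it is enough to know where they can
be.

Let $O$ be the set of pairs $(q,o)$ such that $o$ is an option at $q$.
We write $(q,o)\tr{a}q'$ if $o$ allows $a$ and $(q,a,q')\in E$. For
$P\subseteq O$, $\dom(P)$ is the set of locations that occur in $P$.

\begin{definition}[Counting game]
A \emph{position} is a pair $(m,S)$ with $m\in\N^Q$ and
$\supp(m)\subseteq S\subseteq Q$. It has $|m|=\sum_q m(q)$ tokens, and it
\emph{leaks} if $m=0$ and $S\neq\varnothing$. A \emph{move} at $(m,S)$ is
a pair $(n,P)$ with $n\in\N^O$ and $\supp(n)\subseteq P\subseteq O$ such
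that:
\begin{enumerate}
\item $\sum_o n(q,o)=m(q)$ for all $q$;
\item $S\subseteq\dom(P)$;
\item if $(q,o)\in P$ and $(q,o)\tr{h}q'$ with $h\in\Sigma_h$, then
$q'\in\dom(P)$.
\end{enumerate}
The controller picks a move and the opponent picks $a\in\Sigma_l$. The
game continues from the \emph{$a$-successor} $(n\cdot a,P\cdot a)$, where
\[
(n\cdot a)(q')=\sum_{(q,o)\tr{a}q'}n(q,o),\qquad
P\cdot a=\{q'\mid (q,o)\tr{a}q'\text{ for some }(q,o)\in P\}.
\]
A position is \emph{winning} if the controller can ensure that no
position of the play, including the first, leaks.
\end{definition}

We write $j\cdot q$ for the vector with $j$ tokens, all on $q$, and we
let $\iota_k=(k\cdot q_0,\{q_0\})$. Positions are ordered by $\preceq$ as
in Section~\ref{sec-prelim}: equal sets, and at least as many tokens on
every location. An \emph{invariant} is a set $W$ of non-leaking positions
in which each position has a move whose successors are all
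$\succeq$ some member of $W$.

\begin{lemma}\label{lem-game}
For $k\geq1$ the following are equivalent: (a) $\kappa(A)\leq k$;
(b) $\iota_k$ is winning; (c) $\iota_k$ belongs to an invariant. From a
finite invariant containing $\iota_k$ one can compute $k$ finite-memory
strategies that together enforce SNNI.
\end{lemma}

\begin{IEEEproof}
(a)$\Rightarrow$(b). Let $(f_1,\dots,f_k)$ enforce SNNI, repeating a
strategy if necessary. For $w\in\Sigma_l^*$, consider the pairs
$(i,\rho)$ such that $\rho\in f_i(A)$ has observation $w$. Let $P_w$ be
the set of their values $(\last(\rho),f_i(\rho))$. Let $n_w(q,o)$ be the
number of these pairs that have value $(q,o)$ and whose run is low, and
let $m_w(q)=\sum_o n_w(q,o)$. Let $S_w$ be the set of last locations of
those runs that do not end with a high action. Then
$(m_\varepsilon,S_\varepsilon)=\iota_k$, and $(n_w,P_w)$ is a move at
$(m_w,S_w)$ whose $a$-successor is $(m_{wa},S_{wa})$. By SNNI, none of
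these positions leaks.

(b)$\Rightarrow$(c). The winning positions form an invariant.

(c)$\Rightarrow$(a). Let $W$ be an invariant containing $\iota_k$. For
each $y=(m,S)\in W$, name its tokens $(q,j)$ with $1\leq j\leq m(q)$, and
fix:
\begin{itemize}
\item a move $(n,P)$ and, for each $a\in\Sigma_l$, a position
$y_a\in W$ with $y_a\preceq(n\cdot a,P\cdot a)$;
\item an option for each token, such that $n(q,o)$ tokens on $q$ have
option $o$;
\item for each $q\in\dom(P)$, a \emph{default} option $o$ with
$(q,o)\in P$;
\item for each $a$ and $q'$, an injective \emph{parent} map from the
tokens of $y_a$ on $q'$ to the tokens of $y$ whose location and option
satisfy $(q,o)\tr{a}q'$. It exists because there are $(n\cdot a)(q')$
such tokens.
\end{itemize}
The memory of $f_i$ is a position of $W$ together with at most one of
its tokens. Initially it is $\iota_k$ with the token $(q_0,i)$. The
strategy plays the option of its token if it holds one, and the default
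option of the current location otherwise. After a high action it keeps
the position and drops the token. After a low action $a$ leading to
$q'$, it replaces $y$ by $y_a$. It then takes the token on $q'$ whose
parent it was holding, and holds no token if there is none.

The stored position depends only on the observation $w$. Call it
$(m,S)$, and let $(n,P)$ be its move. Induction on the length of runs
shows that every run of $f_i(A)$ with observation $w$ plays a pair of
$P$, and that it ends in $S$ unless its last action is high. In
particular the default option is defined whenever it is needed.
Induction on $w$ shows that every token of $(m,S)$ is held, for some
key, by a low run with observation $w$: extend the run that holds its
parent. If $w$ is observed, then $S\neq\varnothing$. Since the position
does not leak, $m\neq0$, and so $w$ is the observation of a low run.
\end{IEEEproof}

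\subsection{Lower Bound for SNNI-IP}

We introduce a small programming language which compiles into counting
games. It will be used again in Section~\ref{sec-var}.

\begin{definition}[Toll program]
A \emph{toll program} $\Pi$ has a finite set $R$ of registers, a formal
parameter $\kk$, and finitely many control points, including an initial
point $p_0$. It has finitely many \emph{instructions} $(p,\theta,p')$, at
least one from each point $p$. Here $\theta$ gives a set
$\theta(r)\subseteq R\cup\{\kk\}$ for each register $r$. A point $p$ may
carry a \emph{toll}, which consists of a set $R_p\subseteq R$ of payers
and a price, either $1$ or $\kk$.

For $k\geq1$, a \emph{$k$-execution} starts at $p_0$ with all registers
equal to $0$, and gives $\kk$ the value $k$. At a point $p$ it first
lowers the registers by arbitrary amounts, staying in $\N$. If $p$ has a
toll, the total removed from $R_p$ must be at least the price. It then
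picks an instruction $(p,\theta,p')$, performs the assignments
$r:=\sum\theta(r)$ simultaneously, and moves to $p'$.
\end{definition}

The automaton $A_\Pi$ has one high action $h$, which is uncontrollable.
Its low actions are all controllable. They are the instructions, a letter
$\pay_p$ for each toll, and two more letters $\alpha$ and $\beta$. Its
locations are the points, the registers, a location $\hat p$ for each
toll, a dead location $\bot$, and $z,z_\alpha,z_\beta$. The initial
location is $p_0$, and the edges are as follows.
\begin{itemize}
\item For each instruction $t=(p,\theta,p')$: the edge $p\tr{t}p'$; an
edge $p\tr{t}r$ whenever $\kk\in\theta(r)$; an edge $r'\tr{t}r$ for each
register $r'\in\theta(r)$; and an edge $r'\tr{t}\bot$ for each register
$r'$ that has no other $t$-edge.
\item For each toll at $p$: the edges $p\tr{h}\hat p\tr{\pay_p}e_p$; an
edge $r\tr{\pay_p}e_p$ for each $r\in R_p$; and the edge
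$p\tr{\pay_p}z$. Here $e_p=\bot$ if the price is $1$, and $e_p=p_0$ if
the price is $\kk$.
\item A loop on $z$ for every low action, and the edges
$z\tr{h}z_\alpha\tr{\alpha}z$ and $z\tr{h}z_\beta\tr{\beta}z$.
\end{itemize}

At a toll, a run through $h$ forces the observation $\pay_p$, and some
tokens must leave to account for it. If the price is $\kk$, these tokens
have to restart the whole system, and this takes $\kappa(A_\Pi)$ of them.
The program can thus compute with its own key size. The only purpose of
$z$ is to make $A_\Pi$ SNNI.

\begin{lemma}\label{lem-toll}
The automaton $A_\Pi$ is SNNI. Its key size is the least $k$ for which
$\Pi$ has an infinite $k$-execution, and is $\infty$ if there is no such
$k$.
\end{lemma}

\begin{IEEEproof}
The first $h$ of a run is fired at $z$ or at a toll $p$. In the second
case the next low action, if any, is $\pay_p$. In both cases a low run
can produce the rest of the observation by means of $z$. So $A_\Pi$ is
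SNNI.

\smallskip
\emph{From executions to controllers.} Consider an infinite
$k$-execution. Let $p_i$ be its $i$-th point, $v_i$ the register values
on arrival there, $u_i\leq v_i$ the lowered values, and $t_i$ the
instruction taken. Let $W_i$ be the set of positions $(m,S)$ such that
\[
S\subseteq R\cup\{p_i,\bot\},\qquad m(p_i)\geq k,\qquad
m(r)\geq v_i(r)\ \text{ for all }r\in R.
\]
Let $W_\bot$ be the set of non-leaking positions with
$S\subseteq\{\bot\}$. At these, the move with $P=\{(\bot,\lambda)\}$ has
only the successor $(0,\varnothing)\in W_\bot$.

At a position of $W_i$, write $p=p_i$. Let $P$ consist of
$(\bot,\lambda)$, of the pairs $(q,t_i)$ for $q\in R\cup\{p\}$ and, if
$p$ has a toll, of the pairs $(q,\pay_p)$ for $q\in R_p\cup\{\hat p\}$.
If $p$ has a toll, give the option $\pay_p$ to $v_i(r)-u_i(r)$ tokens on
each $r\in R_p$. Give $t_i$ to all other tokens outside $\bot$. The
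$t_i$-successor of this move is in $W_{i+1}$. The $\pay_p$-successor is
$(j\cdot e_p,\{e_p\})$ with $j$ at least the price, so it is in $W_\bot$
or in $W_0$. All other successors are $(0,\varnothing)$. Hence
$W_\bot\cup\bigcup_iW_i$ is an invariant. It contains $\iota_k$, and
Lemma~\ref{lem-game} gives $\kappa(A_\Pi)\leq k$.

\smallskip
\emph{From controllers to executions.} We first show that no position
$(m,S)$ with $z\in S$ is winning. Otherwise take a winning one with
$|m|$ minimal. It does not leak, so $|m|\geq1$. Every move at it contains
$(z_\alpha,\alpha)$ and $(z_\beta,\beta)$. The $\alpha$-successor and the
$\beta$-successor of a winning move are therefore winning positions
whose sets contain $z$. Each has at least $|m|$ tokens. But $\alpha$ and
$\beta$ are controllable and their edges are deterministic, so the two
successors have at most $|m|$ tokens together, a contradiction.

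Now let $k=\kappa(A_\Pi)$ be finite. We extend a $k$-execution forever.
When it arrives at $p$ with values $v$, we keep a winning position
$(m,S)$ such that
\[
p\in S,\qquad \supp(m)\subseteq R\cup\{p,\bot\},\qquad m(p)\leq k,\qquad
m(r)\leq v(r)\ \text{ for all }r\in R.
\]
Initially we take $\iota_k$. Let $(n,P)$ be a move at $(m,S)$ whose
successors are all winning. If $p$ has a toll, then
$(p,\pay_p)\notin P$, since this pair leads to $z$. In all cases, $P$
therefore contains $(p,t)$ for some instruction $t=(p,\theta,p')$.

If $p$ has no toll, let $u=v$. If it has one, then
$(\hat p,\pay_p)\in P$. The $\pay_p$-successor is thus
$(j\cdot e_p,S')$, where $e_p\in S'$ and
$j=\sum_{r\in R_p}n(r,\pay_p)$. It does not leak, so $j\geq1$. If the
price is $\kk$, then $e_p=p_0$, and every move at this successor is also
a move at $\iota_j$. So $\iota_j$ is winning, and $j\geq k$ by
Lemma~\ref{lem-game}. In both cases we can pay the toll by removing
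$n(r,\pay_p)$ from each $r\in R_p$. Let $u$ be the resulting values.

We now execute $t$. We have $n(p,t)\leq k$ and $n(r,t)\leq u(r)$ for all
$r$. The $t$-successor of $(n,P)$ therefore satisfies the required
conditions for $p'$ and the new register values.
\end{IEEEproof}

\begin{lemma}\label{lem-binary}
In Lemma~\ref{lem-toll}, $A_\Pi$ can be replaced by an automaton with
only two low actions, both controllable. If $A_\Pi$ has at most $|w|+1$
low runs on every word $w$, so does the new automaton.
\end{lemma}

\begin{IEEEproof}
Encode the low actions by distinct binary words of equal length. Replace
the low edges leaving each location $q$ by the prefix tree of the codes
of the actions enabled at $q$. The last bit of the code of $a$ leads to
all $a$-successors of $q$. The high edges stay at the original
locations. Inside a tree a strategy must choose a bit, and nothing else
can happen. Its choices in the tree thus amount to one option at $q$, and
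every incomplete code is completed in the controlled system. The
strategies of the two automata therefore correspond. The correspondence
preserves low runs and, up to the encoding, observations, so it
preserves SNNI in both directions. The same holds for the uncontrolled
automata. Finally, runs branch only at the last bit of a code, which
gives the bound on their number.
\end{IEEEproof}

\begin{theorem}\label{thm-hard}
For finite automata the SNNI-IP is ACKERMANN-hard. This holds even if
$A$ is SNNI, has one high and two low actions, and has at most $|w|+1$
low runs on every word $w$.
\end{theorem}

\begin{IEEEproof}
We turn a reset machine into a toll program whose registers are the
counters and whose points include the states. Registers that we do not
mention keep their value. An increment of $c$ becomes $c:=c+\kk$, and a
reset becomes $c:=0$. A decrement of $c$ becomes a passage through a
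fresh point that has a toll with payer $c$ and price $1$.

Every infinite run from $(0,\dots,0)$ gives an infinite $1$-execution.
The converse holds by monotonicity, since lowering the registers further
never enables a transition. By Lemma~\ref{lem-toll}, the machine has an
infinite run iff $\kappa(A_\Pi)=1$.

On any word, at most one low run of $A_\Pi$ ends in a control point. Only
such a run can branch, and it branches in two. So there are at most
$|w|+1$ low runs on $w$. We conclude by Fact~\ref{fact-reset} and
Lemma~\ref{lem-binary}.
\end{IEEEproof}

\subsection{Algorithms for SNNI-IP}

The counting game has infinitely many positions. We now show that a
bounded number of tokens is enough.

\begin{lemma}\label{lem-upper}
Given a finite automaton $A$ and $k\geq1$, deciding whether
$\kappa(A)\leq k$ is in ACKERMANN. When the answer is positive, suitable
finite-memory strategies can be computed.
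\end{lemma}

\begin{IEEEproof}
One round of the game multiplies the number of tokens by at most $|Q|$.
The $i$-th position of a play from $\iota_k$ therefore has at most
$k|Q|^i$ tokens. Apply Fact~\ref{fact-length} with $d=|Q|$, $r=2^{|Q|}$,
$t=k+|Q|$ and $g(j)=(j+1)^{j+1}$. It gives an Ackermannian bound $L$ on
the length of the play prefixes that are bad sequences.

Suppose that $\iota_k$ is winning. At each winning position, fix a move
whose successors are all winning. Consider the play prefixes from
$\iota_k$ that follow these moves and are bad sequences, and let $W$ be
the set of positions occurring in them. Each $y\in W$ is the last
position of such a prefix. A successor of $y$ either extends the prefix
to a bad sequence, in which case it is in $W$, or is $\succeq$ a
position of the prefix. So $W$ is an invariant, and its positions have
at most $k|Q|^L$ tokens.

The algorithm starts from all non-leaking positions with at most
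$k|Q|^L$ tokens. It repeatedly deletes a position that has no move whose
successors are all $\succeq$ a remaining position. This computes the
largest invariant within the bound, in time elementary in $L$, $k$ and
$|A|$. By the above and Lemma~\ref{lem-game}, this invariant contains
$\iota_k$ iff $\kappa(A)\leq k$. In that case Lemma~\ref{lem-game} also
provides the strategies.
\end{IEEEproof}

Together with Theorem~\ref{thm-hard}, this gives our main result:

\begin{theorem}\label{thm-main}
For finite automata, the SNNI-IP is ACKERMANN-complete. If some strategy
enforces SNNI, then some finite-memory strategy does.
\end{theorem}

\begin{proposition}\label{prop-memory}
No primitive recursive function of $|A|$ bounds the least memory of a
strategy that enforces SNNI on a positive instance $A$, even for the
automata of Theorem~\ref{thm-hard}.
\end{proposition}

\begin{IEEEproof}
The product of $A$ with a finite-memory strategy is a finite automaton,
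for which SNNI is a language inclusion test. Given a primitive recursive
bound, we could try all the strategies within it. This would be a
primitive recursive algorithm, contradicting Theorem~\ref{thm-hard}.
\end{IEEEproof}

An automaton is \emph{finitely ambiguous} if its number of runs on a word
is bounded independently of the word. The unbounded ambiguity in
Theorem~\ref{thm-hard} is necessary:

\begin{theorem}\label{thm-amb}
For finite automata such that $A\backslash\Sigma_h$ is finitely
ambiguous, the SNNI-IP is EXPTIME-complete. It is already EXPTIME-hard
for finite automata in \dTA{}.
\end{theorem}

\begin{IEEEproof}
A finitely ambiguous automaton with $N$ locations has at most
$5^{N/2}N^N$ runs on any word~\cite{ws}. A position reached from
$\iota_1$ along $w$ has no more tokens than $A$ has low runs on $w$. The
reachable part of the counting game thus has exponentially many
positions and moves. A safety game is solved in time polynomial in its
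size.

For hardness we use safety games with imperfect information, which are
EXPTIME-complete~\cite{reif,bd}. Such a game has vertices $V$, an initial
vertex $v_0$, actions $\Gamma$, a total transition relation
$\Delta\subseteq V\times\Gamma\times V$, a signal map
$\gamma:V\to\Omega$, and a set of forbidden vertices. The player chooses
actions knowing only the past signals, and the opponent chooses the
successors.

Let $\Sigma_c=\Gamma$, $\Sigma_h=\{h\}$ and
$\Sigma_l=\Gamma\uplus\Omega\uplus\{\mathit{err}\}$. For $a\in\Gamma$ and
$\omega\in\Omega$, add the edges $q_0\tr{a}q_1$, $q_1\tr{\omega}q_2$ and
$q_2\tr{a}q_1$. Add the edge $q_0\tr{h}v_0$. For $(v,a,v')\in\Delta$, add
the edges
\[
v\tr{a}(v,a)\tr{h}(v,a,v')\tr{\gamma(v')}v'.
\]
Finally, put an $\mathit{err}$-loop on each forbidden vertex. The
automaton is in \dTA{}.

Playing a winning strategy of the game on all runs enforces SNNI.
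Conversely, let $f$ enforce SNNI. Each observation has at most one low
run, so the choices of $f$ on low runs define a strategy of the player.
A run that ends in $V$ must choose an action, and by SNNI it chooses the
same one as the low run with the same observation. Every play of this
strategy therefore corresponds to a run of $f(A)$. No low run contains
$\mathit{err}$, so no such play visits a forbidden vertex.
\end{IEEEproof}

\section{Keyed and CSNNI Implementation Problems}
\label{sec-var}

\subsection{SNNI-KIP}

By Lemma~\ref{lem-upper}, the SNNI-KIP is semi-decidable for finite
automata. The reduction of Theorem~\ref{thm-hard} does not show that it
is undecidable: with $k$ keys an increment yields $k$ tokens, while a
decrement still costs one. We restore the balance with tolls of price
$\kk$.

\begin{theorem}\label{thm-key}
For finite automata the SNNI-KIP is undecidable, even if $A$ is SNNI and
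has one high and two low actions.
\end{theorem}

\begin{IEEEproof}
Given a reset machine, we build a toll program whose registers are the
counters and three more registers $r_+$, $r_-$ and $r_0$. It starts as
follows.
\begin{enumerate}
\item The point $p_0$ has no toll. Its instruction sets $r_+$, $r_-$ and
$c_1$ to $\kk$, and leads to $p_1$.
\item The point $p_1$ has a toll with payers $\{r_+,r_-\}$ and price
$\kk$. Its instruction is $r_0:=r_+$, and leads to $p_2$.
\item The point $p_2$ has a toll with payer $r_0$ and price $1$. Its
instruction changes nothing and leads to the initial state of the
machine.
\end{enumerate}
An increment of $c$ becomes $c:=c+r_+$, and a reset becomes $c:=0$. A
decrement of $c$ becomes $c:=c+r_-$, followed by a passage through a
fresh point that has a toll with payer $c$ and price $\kk$.

Suppose that the machine has an infinite run from $(N,0,\dots,0)$. By
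monotonicity we may assume $N\geq1$. Take $k=N$, and pay at $p_1$ so as
to leave $r_+=1$ and $r_-=k-1$. The toll at $p_2$ can then be paid. From
there on an increment adds $1$, and a decrement adds $k-1$ and removes
$k$. The program follows the run exactly, so it has an infinite
$k$-execution.

Conversely, consider an infinite $k$-execution. Let $u_+$ and $u_-$ be
the values of $r_+$ and $r_-$ after the payment at $p_1$. That toll gives
$u_++u_-\leq k$, and the toll at $p_2$ gives $u_+\geq1$. The registers
$r_+$ and $r_-$ never grow again. An increment therefore adds at most
$u_+$, and a decrement removes on balance at least $k-u_-\geq u_+$.
Apply the same transitions of the machine to $(k,0,\dots,0)$, computing
in $\mathbb{Z}$, and let $\bar c$ be the resulting value of the counter
$c$. By induction, $0\leq c\leq u_+\bar c$ after each simulated
transition. So no $\bar c$ is ever negative, and the machine has an
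infinite run from $(k,0,\dots,0)$.

The theorem follows from Lemmas~\ref{lem-toll} and~\ref{lem-binary} and
Fact~\ref{fact-reset}.
\end{IEEEproof}

Since $\kappa(A)\leq k$ is decidable, we obtain:

\begin{corollary}
No computable function of $|A|$ bounds $\kappa(A)$ over the finite
automata whose key size is finite.
\end{corollary}

\subsection{CSNNI-IP}

A system is CSNNI if its low part weakly simulates the system with its
high actions hidden~\cite{bclr}. The CSNNI-IP asks for a strategy $f$
such that $f(A)$ is CSNNI. For a finite automaton, this means that there
is a relation $\sqsubseteq$ between the runs and the low runs of $f(A)$
that relates the empty run to itself and has the following property.
Whenever $\rho\sqsubseteq\sigma$:
\begin{itemize}
\item every extension $\rho'$ of $\rho$ by a high action satisfies
$\rho'\sqsubseteq\sigma$;
\item every extension $\rho'$ of $\rho$ by a low action $a$ satisfies
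$\rho'\sqsubseteq\sigma'$ for some extension $\sigma'$ of $\sigma$ by
$a$.
\end{itemize}
All extensions are taken in $f(A)$. A single low run now has to account
for all the continuations of $\rho$, so tokens can no longer be pooled.

\begin{theorem}\label{thm-csnni}
The CSNNI-IP is EXPTIME-complete for finite automata, and for finite
automata in \dTA{}. It is undecidable for deterministic one-clock timed
automata.
\end{theorem}

\begin{IEEEproof}
CSNNI implies SNNI. For a finite automaton in \dTA{} the converse holds
for every $f(A)$: relate each run to the unique low run with the same
observation. Hardness thus follows from Theorem~\ref{thm-amb}. The same
relation, taken at equal dates, is a timed simulation for the strategy
built in Theorem~\ref{thm-timed}. Indeed the low run can always wait,
except just after $\ask$, when no run can. This gives undecidability.

For the upper bound we use a game whose positions are the pairs $(q,S)$
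with $q\in S\subseteq Q$. The controller picks a move $(n,P)$ of the
counting game at $(1\cdot q,S)$. For each $a\in\Sigma_l$, it also picks
a set $J_a\subseteq\supp(n\cdot a)$ and positions $(q',S_{a,q'})$ for
$q'\in J_a$, such that the sets $S_{a,q'}$ cover $P\cdot a$. The opponent
continues from one of these positions, if there is any. The controller
loses only when it cannot move. This is a safety game of exponential
size. We show that it is won from $(q_0,\{q_0\})$ iff some $f(A)$ is
CSNNI.

Fix a positional winning strategy of the game. The strategy $f$ stores a
position and a flag, which is initially raised. It plays the option of
the single token if the flag is raised, and otherwise an option that $P$
pairs with the current location. A high action lowers the flag. Consider
a low action $a$ that leads to $s$. If the flag is raised and $s\in J_a$,
then $f$ moves to $(s,S_{a,s})$ and keeps the flag raised. Otherwise it
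moves to some $(q',S_{a,q'})$ with $s\in S_{a,q'}$, and the flag is
lowered. Along any run $\rho$ of $f(A)$, the first components of the
stored positions spell a low run $\hat\rho$ of $f(A)$. This run has its
flag raised, and has the same observation and stored position as $\rho$.
The pairs $(\rho,\hat\rho)$ form the required relation.

Conversely, let $f(A)$ be CSNNI, and let $\sqsubseteq$ be the largest
relation as above. It is transitive, because its composition with itself
satisfies the same conditions. Call a low run $\sigma$ a \emph{leader} if
$\sigma\sqsubseteq\sigma$. The empty run is a leader. To a leader
$\sigma$ we attach the position
$(\last(\sigma),\{\last(\rho)\mid\rho\sqsubseteq\sigma\})$ and the
following move. The token takes the option $f(\sigma)$, and
$P=\{(\last(\rho),f(\rho))\mid\rho\sqsubseteq\sigma\}$. The positions
offered for $a$ are those of the leaders that extend $\sigma$ by $a$.

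It remains to check that these positions cover $P\cdot a$. Let
$\rho\sqsubseteq\sigma$, and let $\rho'$ extend $\rho$ by $a$. Using
$\rho\sqsubseteq\sigma$ once and then $\sigma\sqsubseteq\sigma$
repeatedly, we get a chain
$\rho'\sqsubseteq\sigma_1\sqsubseteq\sigma_2\sqsubseteq\cdots$ in which
each $\sigma_j$ extends $\sigma$ by $a$. There are finitely many such
extensions, so some $\sigma_j$ occurs twice. By transitivity it is a
leader, and $\rho'\sqsubseteq\sigma_j$. The controller can therefore stay
forever in positions attached to leaders. The move of the empty run is
also a move at $(q_0,\{q_0\})$, so this position is winning.
\end{IEEEproof}

Table~\ref{tab-summary} compares the control problem with the
implementation problems without keys.

\begin{table}[ht]
\centering
\begin{tabular}{||l||c|c||c|c||}\hline\hline
& \multicolumn{2}{c||}{$A$ Timed Automaton}
& \multicolumn{2}{c||}{$A$ Finite Automaton}\\
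& General & \dTA & General & \dTA\\\hline\hline
SNNI-CP~\cite{bclr} & undecidable & EXPTIME-C & PSPACE-C & PTIME\\\hline
SNNI-IP & undecidable & undecidable (Thm.~\ref{thm-timed})
& ACKERMANN-C (Thm.~\ref{thm-main}) & EXPTIME-C (Thm.~\ref{thm-amb})\\\hline
CSNNI-IP & undecidable & undecidable (Thm.~\ref{thm-csnni})
& EXPTIME-C (Thm.~\ref{thm-csnni}) & EXPTIME-C (Thm.~\ref{thm-csnni})\\\hline\hline
\end{tabular}
\smallskip
\caption{Set-Valued Control and Single-Valued Implementation}
\label{tab-summary}
\end{table}

\section{Conclusion and Future Work}
\label{sec-concl}

We have asked whether non-interference can survive the step from a
permissive controller to one that makes every choice. For SNNI the
answers are: (1) on finite automata the question is decidable and
ACKERMANN-complete, and it drops to EXPTIME-complete when the low part
is finitely ambiguous; (2) it becomes undecidable if a finite key of
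unspecified size is allowed; (3) in dense time it is undecidable for
deterministic automata with one clock. In particular, knowing that the
most permissive controller is secure does not tell us whether a secure
single-valued controller exists.

We have not treated the bisimulation-based variant BSNNI. Another open
direction is to find natural classes of dense-time automata for which
the SNNI-IP is decidable. The proof of Theorem~\ref{thm-timed} uses high
actions that reset the clock, so automata whose resets are determined by
the observation are a first candidate.

\end{document}
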